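\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Op}{\mathcal O^{+}}
\newcommand{\ImH}{\operatorname{Im}\mathbb H}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{explo}[teo]{Example}

\begin{document}

\title{On invariant control sets for gradient systems\\ of height functions on $S^3$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Rodrigues, San Martin and Santana found the invariant control sets of five systems induced on $S^3$ by symmetric elements of $\mathfrak{so}(1,4)$. We obtain all five from one application of the product rule. If the drift is given by the quaternion $1$ and the controls range over a compact set of pure quaternions with at least two points, then the only invariant control set is the spherical convex hull of the attractors.

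\medskip
\noindent\textbf{MSC 2020.} 93B03, 93B05, 52A55.

\section{Introduction}

A control system that cannot steer every state to every other one may still be approximately controllable on smaller regions. The invariant control sets are the maximal such regions whose closures no trajectory can leave. Their theory is developed in Colonius and Kliemann \cite{CK}. They also govern the supports of invariant measures of randomly switched flows (see Bena\"im, Colonius and Lettau \cite{BCL}).

The main result of Rodrigues, San Martin and Santana \cite{RSS} is an explicit description of these sets for five systems on $S^3$, the flag manifold of ${\rm SO}(1,4)$. The answers are arcs, spherical polygons and a dome. Three of the systems are treated through a general theorem on geodesic vector fields whose attractors form a closed convex set. The dome also uses a sign analysis of quaternionic expressions. The two systems with finitely many control values are handled by separate geometric arguments, one of which subdivides a spherical triangle and intersects great circles.

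Our contribution is a single short proof for all five systems. The vector fields involved are $X_q(x)=q-\langle q,x\rangle x$, with $q\in1+U$ and $U\subset\ImH$. A positive integrating factor $r$ turns the equation $\dot x=X_q(x)$ into
\[
\frac{d}{dt}(rx)=rq .
\]
So, up to normalization, the system only adds positive multiples of vectors of $1+U$ to the state. It cannot leave a closed convex cone containing $1+U$, and by adding large multiples it approaches every direction of the convex cone that $1+U$ generates. This determines the invariant control set for every compact $U$ with at least two points (Theorem \ref{main}). Existence and uniqueness come out of the same argument, and no result of control theory or Lie theory is quoted.

The ingredients have precedents. Lifting such equations from the sphere to Euclidean space is the method used for synchronization problems by Thunberg, Markdahl, Bernard and Gon\c calves \cite{TMBG}. The invariance of convex hulls in a hemisphere is also familiar in that subject (see \cite{MTG} and references therein). The description of spherically convex sets by cones is classical and already appears in \cite{RSS}. What we add is the use of the lift to steer, which removes the division into cases.

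Section 2 fixes the definitions. Section 3 gives a criterion for recognizing an invariant control set, and recovers from it the general theorem of \cite{RSS}, where uniqueness is understood among closed sets. Section 4 integrates the vector fields, and Section 5 proves the main theorem. That proof depends only on Lemmas \ref{crit} and \ref{lift}.

\section{Background}

Let $\Gamma$ be a nonempty family of complete vector fields on a manifold $M$. Its trajectories are the finite concatenations of forward integral curves of its members, which amounts to using piecewise constant controls. On $S^3$ one may also admit all measurable controls, and our proof covers both conventions. We write $\Op(x)$ for the set of points reached from $x$ in some time $t\geq0$. A set $N$ is \emph{invariant} if $\Op(x)\subset N$ for all $x\in N$. The next definition is the one used in \cite{RSS}.

\begin{defin}
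An \emph{invariant control set} is a nonempty set $D\subset M$ that is maximal with the following two properties:
\begin{itemize}
\item[(a)] from each $x\in D$ some trajectory stays in $D$ for all $t\geq 0$;
\item[(b)] $\cl\Op(x)=\cl D$ for each $x\in D$.
\end{itemize}
\end{defin}

A set is \emph{geodesically convex} if it contains the minimal geodesic segments between its points.

\section{General Theorem}

The set $\bigcap_{x}\cl\Op(x)$ is known as the accessible set, and its connection with invariant control sets is standard (see \cite{BLMZ,BCL}). We prove the form that we need, which requires no rank condition.

\begin{lema}\label{crit}
Let $C$ be a nonempty closed invariant set such that $C\subset\cl\Op(x)$ for all $x\in M$. Then $C=\bigcap_x\cl\Op(x)$, and $C$ is the unique closed invariant control set. If moreover $C$ is an intersection of closed invariant neighborhoods of $C$, then there is no other invariant control set, closed or not.
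\end{lema}

\begin{proof}
For $x\in C$ we have $\cl\Op(x)=C$. This gives the formula, (a) and (b). It also gives maximality, since a set containing $C$ and satisfying (b) has closure $C$.

Let $D$ be an invariant control set. By (b), $C\subset\cl D$, so $D=C$ if $D$ is closed. In any case, each closed invariant neighborhood $N$ of $C$ contains some $x\in D$, whence $D\subset\cl\Op(x)\subset N$. Under the last hypothesis we get $D\subset C$, and so $D=C$.
\end{proof}

The remainder of this section is not needed for the sphere. The next statement is \cite[Theorem 3.1]{RSS}. Convexity plays the same role here as there, but the existence of the invariant control set and the formula for it are now deduced instead of quoted.

\begin{teo}\label{general}
Let $M$ have an affine connection. Suppose that each $X\in\Gamma$ has a zero $a_X$ attracting every $x\in M$, and that the forward integral curve from $x$ runs along a minimal geodesic segment from $x$ to $a_X$. If $E=\{a_X\mid X\in\Gamma\}$ is closed and geodesically convex, then $E=\bigcap_x\cl\Op(x)$, and $E$ is the unique closed invariant control set.
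\end{teo}

\begin{proof}
Each $a_X$ lies in each $\cl\Op(x)$. An integral curve starting in $E$ runs along a minimal segment with both ends in $E$, so $E$ is invariant. Apply Lemma \ref{crit}.
\end{proof}

In \cite{RSS}, ``the'' invariant control set of this theorem is identified with the intersection above. Uniqueness among sets that are not closed can fail, even when any two points are joined by only one geodesic segment, which is then taken as the minimal one.

\begin{explo}
On $\R^2\times\R$, with points $(p,h)$, take the symmetric connection with geodesic equations $p''=0$ and $h''-2kh'+k^2h=0$, where $k=\det(p,p')$. Its geodesics are $(p_0+sb,\,e^{ks}(h_0+s\beta))$ with $k=\det(p_0,b)$, so two points lie on exactly one segment. For $a\in\R^2$, the field $(a-p,\,(\det(p,a)-1)h)$ has the integral curves
\[
\bigl(p_0+s(a-p_0),\ (1-s)e^{s\det(p_0,a)}h_0\bigr),\qquad s=1-e^{-t}.
\]
Thus Theorem \ref{general} applies to this family, with $E=\{h=0\}$. By suitable choices of $a$, the point $p$ can traverse any polygonal path $\gamma$ in any time $T>0$. If $h>0$, this changes $\log h$ by $\int_\gamma\det(p,dp)-T$, and adding loops to $\gamma$ makes the integral as large as we like. Hence $\{h>0\}$ is the positive orbit of each of its points. No point of $E$ can be added to it without violating (b), so it is a second invariant control set.
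\end{explo}

\section{Vector fields on $S^3$}

Let $S^3$ be the unit sphere of $\HH=\R^4$, and put $\pi(v)=v/|v|$ for $v\neq0$. The group ${\rm SO}(1,4)$ acts on $S^3$ by permuting the null lines $\R(1,x)$, $x\in S^3$. The symmetric element $\left[\begin{smallmatrix}0&q^t\\ q&0\end{smallmatrix}\right]$ of its Lie algebra induces the vector field
\[
X_q(x)=\frac{d}{dt}\Big|_{t=0}\frac{x+tq}{1+t\langle q,x\rangle}
=q-\langle q,x\rangle x=\frac12(q-x\bar qx).
\]
This is the gradient of the height function $\langle q,\cdot\rangle$, denoted by $X_{(q,0,0)}$ in \cite{RSS}. It depends linearly on $q$.

\begin{lema}\label{lift}
Let $q(t)\in\HH$ be bounded and measurable. Every solution of $\dot x=X_{q(t)}(x)$ on $S^3$ satisfies
\begin{equation}\label{key}
r(t)x(t)=x(0)+\int_0^t r(\tau)q(\tau)\,d\tau
\end{equation}
for some continuous $r>0$. If $q\neq0$ is constant and $\pi(v)\neq-\pi(q)$, then the forward integral curve of $X_q$ from $\pi(v)$ is $\{\pi(v+sq)\mid s\geq0\}$.
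\end{lema}

\begin{proof}
Put $r(t)=\exp\int_0^t\langle q,x\rangle\,d\tau$. Then, almost everywhere,
\[
\frac{d}{dt}(rx)=r\langle q,x\rangle x+r\bigl(q-\langle q,x\rangle x\bigr)=rq,
\]
which is \eqref{key}. For the second assertion we may assume $|v|=1$. By \eqref{key}, $x(t)=\pi(v+s(t)q)$ with $s(0)=0$ and $\dot s=r=|v+sq|$. The closed ray $v+\R_{\geq0}\,q$ misses the origin, so $\dot s$ has a positive lower bound and $s$ runs through all of $[0,\infty)$.
\end{proof}

In particular $\pi(q)$ attracts every point except the fixed point $-\pi(q)$. We call $\pi(q)$ the attractor of $X_q$.

\section{Invariant control sets}

For $U\subset\ImH$, consider the control system
\begin{equation}\label{sys}
\dot x=X_1(x)+X_{u(t)}(x)=X_{1+u(t)}(x),\qquad u(t)\in U .
\end{equation}
The central projection $u\mapsto\pi(1+u)$ is a homeomorphism from $\ImH$ onto the open hemisphere $\{\operatorname{Re}x>0\}$, and it takes line segments to minimal arcs. Therefore $\pi(1+\conv U)$ is the spherical convex hull of the set $\pi(1+U)$ of attractors.

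\begin{teo}\label{main}
If $U\subset\ImH$ is compact and has at least two points, then
\[
C=\pi(1+\conv U)
\]
is the unique invariant control set of \eqref{sys}.
\end{teo}

\begin{proof}
We check the hypotheses of Lemma \ref{crit}.

\emph{Invariance.} Let $V\subset\ImH$ be a compact convex set containing $U$. The closed convex cone $K=\R_{\geq0}(1+V)$ contains every $1+u(t)$, so \eqref{key} shows that $K\cap S^3=\pi(1+V)$ is invariant. Taking $V=\conv U$, we see that $C$ is closed and invariant. Taking for $V$ the closed $\varepsilon$-neighborhoods of $\conv U$, we get closed invariant neighborhoods of $C$ whose intersection is $C$.

\emph{Steering.} Let $x\in S^3$, and let $c=a_1q_1+\dots+a_mq_m$ be a convex combination of points $q_i\in1+U$. Since $U$ has two points, some $q\in1+U$ has $x\neq-\pi(q)$. By Lemma \ref{lift} we can go from $x$ to $\pi(v)$, where $v=x+2q$ has positive real part. For any $\lambda>0$, the same lemma then takes us successively to
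\[
\pi(v+\lambda a_1q_1),\quad \pi(v+\lambda a_1q_1+\lambda a_2q_2),\quad\dots,\quad\pi(v+\lambda c).
\]
It applies at each step because the starting point has positive real part, while $-\pi(q_i)$ has negative real part. Letting $\lambda\to\infty$ gives $\pi(c)\in\cl\Op(x)$. Thus $C\subset\cl\Op(x)$.
\end{proof}

The hypothesis of two points is necessary: if $U=\{u\}$, each of the two fixed points $\pm\pi(1+u)$ is an invariant control set. The proof never multiplies quaternions, so it holds unchanged on $S^n\subset\R\oplus\R^n$ for all $n\geq1$.

The results of \cite[Section 5]{RSS} now follow by substituting $U$. We keep the labels used there. Below, $z,z_1,z_2\in\ImH$, with $z\neq0$ and $(z_1,z_2)\neq(0,0)$.

\medskip
\noindent\textit{Cases (i) and (i'):} $U=[-1,1]z$ or $U=\{z,-z\}$. For both, $C$ is the minimal arc from $\pi(1-z)$ to $\pi(1+z)$.

\medskip
\noindent\textit{Case (ii):} $U=[0,1]z_1+[0,1]z_2$. Then $C$ is the spherical convex hull of $1$, $\pi(1+z_1)$, $\pi(1+z_2)$ and $\pi(1+z_1+z_2)$. With $[-1,1]$ in place of $[0,1]$, it is the hull of the four points $\pi(1\pm z_1\pm z_2)$.

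\medskip
\noindent\textit{Case (ii'):} $U=\{0,z_1,z_2\}$. Then $C$ is the spherical convex hull of $1$, $\pi(1+z_1)$ and $\pi(1+z_2)$. The assumption of \cite{RSS} that these points are not on one great circle is not needed.

\medskip
\noindent\textit{Case (iii):} $U$ is the closed ball of radius $\rho>0$ about $0$. Since $\operatorname{Re}\pi(1+u)=1/\sqrt{1+|u|^2}$, we obtain the dome
\[
C=\Bigl\{x\in S^3\;\Big|\;\operatorname{Re}x\geq\frac1{\sqrt{1+\rho^2}}\Bigr\}.
\]
The level $1/\sqrt2$ of \cite[Theorem 5.4]{RSS} corresponds to $\rho=1$, the radius used in the proof given there. The statement of that theorem prints the radius $1/2$, for which the correct level is $2/\sqrt5$.

\end{document}
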